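# The Price of Smoothness in Provably Correct Automata Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata-conditioned reinforcement learning (RL) gives a policy its task as the embedding of a finite automaton. Its optimality guarantee assumes that the encoder can give distinct tasks distinct vectors. We determine what this assumption costs for encoders that obey a Bellman-type recursion, including value functions and contractive message passing run to equilibrium. In every fixed dimension, the number of bits needed to separate $n$-state tasks is governed by the smoothness of the update rule, through one formula with matching upper and lower bounds. It is $\Theta(n\log n)$ for continuously differentiable rules, $2^{\Theta(n)}$ once the derivative must be Hölder continuous, and infinite for piecewise affine rules. The obstruction comes from polynomial identities of matrices, which also govern the dimension needed for polynomial precision. Smooth encoders with polynomially bounded derivatives do no better than random linear ones, up to a polynomial change in $n$. They need dimension at least $(1-o(1))\log_2 n$, and $O(\log n)$ suffices if and only if the deterministic case of a conjecture of Bogdanov and Wee holds.

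## 1 Introduction

Multi-task RL asks for one policy that can carry out tasks revealed only at deployment. Formal specifications suit this purpose because they are unambiguous and can describe behavior over time (Vaezipoor et al., 2021). Yalcinkaya et al. (2024) express each task as a Deterministic Finite Automaton (DFA), embed it with a message-passing network, and condition the policy on the frozen embedding.

Yalcinkaya et al. (2025) show that this loses nothing if the embedding is *correct*, meaning that two DFAs share a vector exactly when they are bisimilar. They assume that the encoder has enough capacity for this. They also report that an encoder trained on DFAs with at most 10 states separates sampled DFAs with up to 20 states. This raises two questions. Can one encoder be correct for tasks of every size, with vectors far enough apart for a policy to use? If not, how must it grow?

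We study these questions for *recursive* encoders, in which the vector of a task is a fixed function of the vectors of its one-step successors. This is the natural way to obtain an encoder that respects bisimilarity without knowing the size of its input. Neither the recursion nor a low dimension is an obstacle: a one-dimensional contraction separates all tasks with the optimal order of bits. The obstacle is the smoothness of the update rule.

**Contributions.** Section 3 defines recursive encoders. Theorem 1 in Section 4 gives their optimal precision for every degree of smoothness. It implies that every fixed neural update rule needs exponentially many bits. Theorem 2 in Section 5 characterizes the dimension needed to avoid this, in terms of the smallest automaton that computes a matrix identity. We do not determine how fast that quantity grows.

**Related Work.** In exact arithmetic, one-dimensional graph neural networks with analytic activations match color refinement (Amir et al., 2023; Bravo et al., 2024; see also Kojelis and Lutz, 2026). Networks that grow with the graph can do so with few bits by hashing (Aamand et al., 2022). Our upper bound also hashes the rounds of partition refinement.

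The closest lower bounds are the following two, and we borrow an idea from each. Khalife and Basu (2023) count formal polynomials to show that a fixed piecewise polynomial network confuses trees of large degree. Davidson and Dym (2025) nest first-order cancellations to show that the separation given by smooth networks deteriorates rapidly with depth. Both arguments rely on a node aggregating an unordered multiset of neighbors. A DFA state has boundedly many successors, and the rule sees them in order, so that symmetry is absent. Indeed, Proposition 1 shows that no such collapse is forced on DFAs when the weights may vary between rounds. Our cancellation comes from loops in the task.

Bogdanov and Wee (2005) test noncommutative polynomials on random matrices. They conjecture that a branching program computing an identity of $d\times d$ matrices has size exponential in $d$ (see also Arvind et al., 2020). Explicit test matrices of polynomial dimension are now known (Bhardwaj et al., 2026; Lu, 2026). Such tests give linear encoders. We prove a converse: any good smooth encoder, however it was trained, yields a matrix test of the same dimension.

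## 2 Background

**Notation.** We use the maximum norm and its operator norm. Logarithms are in base 2, $\emptyset$ is the empty word, and $g^{\circ j}$ is the $j$-fold iterate of $g$. For matrices $(M_a)$ and a word $w$, we write $M_w=M_{w_1}\cdots M_{w_{|w|}}$.

**Assumption 1.** The alphabet $\Sigma$ is fixed, has $k\ge2$ letters, and contains $0$ and $1$. Constants may depend on $k$.

### 2.1 Deterministic Finite Automata

**Definition 1 (Task).** A *plan DFA* is a DFA whose final states are sinks, each either accepting or rejecting. A *task* is a bisimilarity class of plan DFAs, that is, a class with the same accepted words and the same rejected words. We write $D$ for the set of all tasks and $D_n$ for those having a DFA with at most $n$ states.

The two *final* tasks $\top$ and $\bot$ accept and reject at once. The task that remains after $A$ reads $w$ is $A_w$. A set of tasks is *closed* if it contains $\top,\bot$ and is preserved by every map $A\mapsto A_a$. A closed set of size at most $n$ is itself the state set of a DFA, so it is contained in $D_n$. Counting transition tables gives $|D_n|\le3^nn^{kn}$.

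Let $r_A(w)$ be $1$ or $-1$ if reading $w$ takes $A$ to $\top$ or $\bot$, respectively, and no proper prefix of $w$ does. Otherwise let $r_A(w)=0$. Inequivalent states of an automaton with $N$ states are distinguished by a word of length at most $N-2$ (Moore, 1956). Hence distinct $A,B\in D_n$ satisfy
$$r_A(w)\ne r_B(w)\quad\text{for some }|w|\le2n-2. \tag{1}$$

**Definition 2 (Opposed Tasks).** Two tasks are *opposed* if each accepts a word that the other rejects.

### 2.2 Smooth Maps

**Definition 3 (Smoothness).** A *modulus* is a nondecreasing concave function $\omega:[0,\infty)\to[0,1]$. A continuously differentiable map $F$ between Euclidean spaces is *$\omega$-smooth* if on each bounded set
$$\|DF(u)-DF(v)\|\le C\,\omega(\|u-v\|)$$
for some $C$. A map is *piecewise $\omega$-smooth* if, on each bounded set, it is Lipschitz and agrees at every point with one of finitely many $\omega$-smooth maps.

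Concavity gives $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$, so both classes are closed under composition.

A *network* is a map built from finitely many $C^2$ maps and maxima, with arbitrary real weights. This covers ReLU, tanh, softmax attention, and layer normalization with a positive stabilizer. Networks are piecewise $\omega$-smooth for $\omega(t)=\min(t,1)$. ReLU networks are piecewise affine, which is the case $\omega=0$.

## 3 Recursive Automata Encoders

**Definition 4 (Recursive Encoder).** An *encoder* of width $d$ is a bounded map $\phi:D\to\mathbb R^d$. It is *recursive* with *rule* $F:(\mathbb R^d)^\Sigma\to\mathbb R^d$ if
$$\phi(A)=F\big((\phi(A_a))_{a\in\Sigma}\big)\quad\text{for every nonfinal }A. \tag{2}$$
Its *margin* and *precision* are
$$\Delta_\phi(n)=\min_{A\ne B\in D_n}\|\phi(A)-\phi(B)\|,\qquad b_\phi(n)=\log\frac1{\Delta_\phi(n)}.$$

An encoder is correct exactly when $b_\phi(n)$ is finite for all $n$. We do not require (2) to have a unique solution.

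Value functions are recursive. Take a finite Markov Decision Process (MDP) with labeling $\ell:S\to\Sigma$, discount $\gamma\in(0,1)$, and reward $\pm1$ on reaching $\top$ or $\bot$. Put $\phi(A)_s=\gamma V^*(s,A)$ for nonfinal $A$, with $\phi(\top)_s=1$ and $\phi(\bot)_s=-1$. The Bellman equation, with the maximum taken over actions $x$, is the piecewise affine rule
$$\phi(A)_s=\gamma\max_x\sum_{s'}\Pr(s'\mid s,x)\,\phi(A_{\ell(s')})_{s'}. \tag{3}$$

Equilibrium message passing, as in Scarselli et al. (2009) and Gu et al. (2020), also gives recursive encoders.

**Lemma 1.** *Let the network $G:\mathbb R^d\times(\mathbb R^d)^\Sigma\to\mathbb R^d$ be a contraction. Hold accepting and rejecting states at two fixed vectors, and iterate $h_q\leftarrow G(h_q,(h_{\delta(q,a)})_a)$ at the other states, where $\delta$ is the transition function. The limit at the initial state defines a recursive encoder. Its rule is piecewise $\omega$-smooth for $\omega(t)=\min(t,1)$, and piecewise affine if $G$ is a ReLU network.*

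All proofs are in Appendix A. We can now state our question.

**Problem 1.** How small can the precision of a recursive encoder be, given the smoothness of its rule? What width makes polynomial precision possible on $D_n$?

## 4 The Precision of Correct Embeddings

For a modulus $\omega$, define
$$g(t)=t\,\omega(t),\qquad e_\omega(j)=g^{\circ j}(1/j!).$$
Our main result is that the best possible margin is $e_\omega(\Theta(n))$ in every fixed width.

**Theorem 1.** *Let $\omega$ be a modulus.*

*(a) Let $\phi$ be a recursive encoder of any width with a piecewise $\omega$-smooth rule. There is $c>0$ such that, for all large $n$, two opposed tasks $A,B\in D_n$ satisfy*
$$\|\phi(A)-\phi(B)\|\le e_\omega(\lfloor cn\rfloor).$$

*(b) Suppose $\omega(t)>0$ for $t>0$. There is a correct recursive encoder of width one, whose rule is an $\omega$-smooth contraction, such that for all large $n$,*
$$\Delta_\phi(n)\ge e_\omega\big((8k+12)n\big).$$

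The number $\log(1/e_\omega(j))$ is obtained from $\log j!$ by $j$ applications of $\beta\mapsto\beta+\log(1/\omega(2^{-\beta}))$. This gives the following cases.

| Rule | $\omega(t)$ for small $t$ | Optimal precision |
|---|---|---|
| continuously differentiable | $1$ | $\Theta(n\log n)$ |
| logarithmically continuous derivative | $1/\log(1/t)$ | $\Theta(n\log n)$ |
| intermediate, $p>1$ | $2^{-(\log(1/t))^{1-1/p}}$ | $\Theta(n^p)$ |
| Hölder derivative, $0<\alpha\le1$ | $t^\alpha$ | $2^{\Theta(n)}$ |
| piecewise affine | $0$ | no correct encoder |

No encoder, recursive or not, beats $\Omega(n\log n)$, as the counting step in Appendix A.3 shows.

### 4.1 Why Smooth Rules Collapse Tasks

Part (a) follows by iterating one construction.

**Lemma 2.** *Let $\phi$ be as in Theorem 1(a). There are constants $C,\tau\ge1$ with the following property. If opposed tasks $X,Y$ lie in a closed set of size $N$, then some opposed tasks $X',Y'$ lie in a closed set of size at most $N+\tau$ and satisfy*
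$$\|\phi(X')-\phi(Y')\|\le C\,g\big(\|\phi(X)-\phi(Y)\|\big).$$

Intuitively, consider a task that waits in one of two loops and eventually exits to $X$. Modify it to exit to $Y$ whenever the sequence of loops taken lies in a set $U\subseteq\{0,1\}^m$. Waiting does not change the unmodified task, so the two loops have the same Jacobians $M_0,M_1$ on every pass. To first order, the embedding therefore sees $U$ only through $\sum_{u\in U}M_u$.

Matrices of a fixed size satisfy identities, so two different sets give the same sum. For $d=1$, the sets $\{01\}$ and $\{10\}$ do. The two resulting embeddings differ only by Taylor remainders.

For part (b), each round of partition refinement is hashed to one digit. The digits are placed at scales just far enough apart for the rule to be $\omega$-smooth.

### 4.2 Consequences for DFA-Conditioned Reinforcement Learning

**Corollary 1.** *(a) Let $\phi$ be a recursive encoder whose rule is a network or comes from Lemma 1. There is $c>0$ such that, for all large $n$, some deterministic labeled MDP and tasks $A,B\in D_n$ have the following property. Each task can be satisfied with probability $1$. Yet every policy $\pi(s,\phi(\cdot))$ whose action probabilities are $2^{2^{cn}}$-Lipschitz in the embedding satisfies one of them with probability at most $1/2+o(1)$.*

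*(b) In every finite labeled MDP, some two opposed tasks have the same optimal value at every state.*

The recursion (2) is essential. The next encoder is linear message passing with fresh weights in each round. It adapts the randomized equivalence test of Kiefer et al. (2011).

**Proposition 1.** *Let $\eta_t$ and $\xi_{t,a}$ be independent and uniform on $[0,1]$. Almost surely,*
$$\phi(A)=\sum_w r_A(w)\,\eta_{|w|}\prod_{t=1}^{|w|}\frac{\xi_{t,w_t}}{2k}$$
*is correct and has precision $O(n\log n)$.*

Theorem 1 likewise does not cover a network stopped before equilibrium, such as the $n$-round implementation of Yalcinkaya et al. (2025). It is a worst-case, asymptotic statement, and it is consistent with their experiments.

## 5 The Width of Correct Embeddings

We now let the encoder depend on $n$, and require (2) only on $D_n$. For $L\ge2$, call such an encoder *$L$-regular* if it takes values in $[-1,1]^d$, its rule satisfies $\|DF\|\le L$, and $DF$ is $L$-Lipschitz.

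**Definition 5 (Deterministic Matrix Identity).** A *program* is a graph with layers $0,\dots,m$. Each node before the last layer has one edge labeled $0$ and one labeled $1$ into the next layer. Some nodes of the last layer are marked. Two start nodes in layer $0$ define the sets $U,V\subseteq\{0,1\}^m$ of words leading to a marked node. The program is an *identity of order $d$* if $U\ne V$ and
$$\sum_{u\in U}M_u=\sum_{u\in V}M_u\quad\text{for all }M_0,M_1\in\mathbb R^{d\times d}.$$
Let $\kappa(d)$ be the least number of nodes in such a program.

The function $\kappa$ is nondecreasing, and classical facts give
$$2d<\kappa(d)=O(d\,2^d). \tag{4}$$
A program is a special algebraic branching program, so the Bogdanov–Wee conjecture implies $\kappa(d)=2^{\Omega(d)}$. We call this last statement its *deterministic case*.

**Theorem 2.** *(a) There is an absolute constant $C$ such that every $L$-regular encoder of width $d$ on $D_n$ has precision at least $2^J$, for every integer $J\ge0$ with*
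$$n\ge C\,\kappa(d)\,(J+d\log L).$$

*(b) Suppose $\kappa(d)>10kn^2$ or $d\ge n$. Then a linear contraction of width $d$, with weights drawn uniformly from a suitable grid, gives a $2$-regular encoder on $D_n$ of precision $O(n^2d\log(nd))$ with probability at least $1/2$.*

Let $d^*(n)$ be the least width of an $n$-regular encoder on $D_n$ with precision at most $n^4$.

**Corollary 2.** *For all large $n$,*
$$\min\{d:\kappa(d)\ge n^{1/3}\}\ \le\ d^*(n)\ \le\ \min\{d:\kappa(d)>10kn^2\}$$
*and*
$$\log n-O(\log\log n)\le d^*(n)\le n.$$
*In particular, $d^*(n)=O(\log n)$ if and only if $\kappa(d)=2^{\Omega(d)}$.*

Thus, if any such encoder of width $d$ handles $D_n$, a random linear encoder of the same width handles all tasks with up to $n^{1/7}$ states. Training and smooth nonlinearity enlarge the task size that a given width supports by at most a polynomial.

## 6 Conclusion

We determined the precision that correct recursive automata embeddings require, for every degree of smoothness of the update rule. A fixed neural rule needs exponentially many bits, although a rougher one-dimensional rule needs only $\Theta(n\log n)$. The exponential cost can also be avoided by varying the weights between rounds or by increasing the width. Whether logarithmic width is enough remains open, and is equivalent to the deterministic case of the Bogdanov–Wee conjecture.

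## References

A. Aamand, J. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

S. A. Amitsur and J. Levitzki. Minimal identities for algebras. *Proc. AMS*, 1:449–463, 1950.

V. Arvind, A. Chatterjee, R. Datta, and P. Mukhopadhyay. A special case of rational identity testing and the Brešar-Klep theorem. *MFCS*, 2020.

S. Bhardwaj, F. Lakhani, P. Mukhopadhyay, R. Saptharishi, P. Shastri, and A. K. Sinhababu. Hitting sets from derivations: Waring rank and noncommutative ABPs. arXiv:2609.34436, 2026.

A. Bogdanov and H. Wee. More on noncommutative polynomial identity testing. *CCC*, 2005.

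C. Bravo, A. Kozachinskiy, and C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

Y. Davidson and N. Dym. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025.

F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.

S. Khalife and A. Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.

S. Kiefer, A. Murawski, J. Ouaknine, B. Wachter, and J. Worrell. Language equivalence for probabilistic automata. *CAV*, 2011.

D. Kojelis and C. Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.

Z. Lu. Explicit matrix hitting points for noncommutative algebraic branching programs. arXiv:2610.37677, 2026.

E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, 1956.

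F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, and G. Monfardini. The graph neural network model. *IEEE Trans. Neural Networks*, 20:61–80, 2009.

J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27:701–717, 1980.

P. Vaezipoor, A. Li, R. Toro Icarte, and S. McIlraith. LTL2Action: Generalizing LTL instructions for multi-task RL. *ICML*, 2021.

B. Yalcinkaya, N. Lauffer, M. Vazquez-Chanlatte, and S. A. Seshia. Compositional automata embeddings for goal-conditioned reinforcement learning. *NeurIPS*, 2024.

B. Yalcinkaya, N. Lauffer, M. Vazquez-Chanlatte, and S. A. Seshia. Provably correct automata embeddings for optimal automata-conditioned reinforcement learning. arXiv:2503.05042, 2025.

## Appendix A. Proofs of Theorems and Lemmas

The function $g$ is nondecreasing and satisfies $g(t)\le t$. Monotonicity and concavity of $\omega$ give
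$$\lambda g(t)\le g(\lambda t)\le\lambda^2g(t)\qquad(\lambda\ge1). \tag{5}$$

### A.1 Proof of Lemma 1

Let $\rho<1$ be the contraction factor. On each DFA the iteration has a unique fixed point. Start it from zero at the nonfinal states. Bisimilar states then have equal iterates, so the limit depends only on the task. The iterates stay in any ball around zero that contains the two fixed vectors and has radius at least $\|G(0)\|/(1-\rho)$. Hence the limit is an encoder.

It satisfies (2), where $F(u)$ is the unique solution of $h=G(h,u)$. The bounds
$$\|F(u)\|\le\frac{\|G(0,u)\|}{1-\rho},\qquad \|F(u)-F(v)\|\le\frac{\|G(F(u),u)-G(F(u),v)\|}{1-\rho}$$
show that $F$ is Lipschitz on bounded sets.

Let $G_i$ be the finitely many $C^2$ maps obtained by replacing each maximum in $G$ with one of its arguments. The closed sets $\{G=G_i\}$ cover the space, so the union of their interiors is dense. The closures $E_i$ of these interiors therefore cover the space, and $\|\partial_hG_i\|\le\rho$ on $E_i$.

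Apply the implicit function theorem at any point $(F(u),u)\in E_i$. Near that point, the solutions of $h=G_i(h,u)$ lie on the graph of a $C^2$ map. After shrinking the neighborhood, this map extends to a global $C^2$ map, which can be taken affine if $G_i$ is. For $u$ in a compact set, the points $(F(u),u)\in E_i$ form a compact set. So finitely many such maps suffice. ∎

### A.2 Proof of Lemma 2

**Construction.** For tasks $A,B,E$, define $\langle A,B,E\rangle$ by adding two nonfinal states. The first is initial. It moves to $E$ on $1$ and to the second state on $0$. The second moves to $A$ on $0$ and to $B$ on $1$. All other letters lead to $\bot$.

Let $\hat F(a,b)$ be $F$ with arguments $a,b$ at the letters $0,1$ and $\phi(\bot)$ elsewhere. By (2),
$$\phi(\langle A,B,E\rangle)=\Phi(\phi(A),\phi(B),\phi(E)),\qquad \Phi(a,b,e)=\hat F(\hat F(a,b),e).$$

Let $Z$ be the task with $Z=\langle Z,Z,X\rangle$, obtained by sending both edges $0,1$ of the second state back to the first. For $U\subseteq\{0,1\}^m$ and binary words $u$ of length at most $m$, define
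$$G^U_u=\begin{cases}\langle G^U_{u0},G^U_{u1},X\rangle&|u|<m,\\ \langle Z,Z,Y\rangle&u\in U,\\ \langle Z,Z,X\rangle&|u|=m,\ u\notin U.\end{cases}$$
Put $G^U=G^U_\emptyset$. The word $0u_10u_2\cdots0u_m1$ takes $G^U$ to $Y$ if $u\in U$, and to $X$ otherwise. So $G^U$ and $G^V$ are opposed whenever $U\ne V$. Adding both to the given closed set, with all their states, adds at most $\tau=2^{m+3}$ tasks.

**Linearization.** Let $Q$ be a cube containing $\phi(D)$, and let $\Phi_1,\dots,\Phi_P$ be the pieces of $\Phi$ on $Q^3$. Choose $L\ge1$ such that, on $Q^3$, the map $\Phi$ is $L$-Lipschitz and
$$\|D\Phi_i\|\le L,\qquad\|D\Phi_i(p)-D\Phi_i(p')\|\le L\,\omega(\|p-p'\|).$$
The numbers $P$ and $L$ do not depend on $X,Y$.

Let $x,y,z$ be the embeddings of $X,Y,Z$. Put $\varepsilon=\|x-y\|$ and $p=(z,z,x)$, so that $\Phi(p)=z$. Fix $U$ and set
$$\delta_u=\phi(G^U_u)-z,\qquad h_u=\begin{cases}(\delta_{u0},\delta_{u1},0)&|u|<m,\\ (0,0,\mathbb I\{u\in U\}(y-x))&|u|=m.\end{cases}$$
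Then $p+h_u\in Q^3$ and $\delta_u=\Phi(p+h_u)-\Phi(p)$. Induction from the leaves gives $\|h_u\|\le L^{m-|u|}\varepsilon$.

Choose a piece $i(u)$ that agrees with $\Phi$ at $p+h_u$, and put $c_i=\Phi_i(p)-z$. Taylor's theorem and (5) give
$$\|\delta_u-c_{i(u)}-D\Phi_{i(u)}(p)h_u\|\le L\,g(\|h_u\|)\le L^{2m+1}g(\varepsilon).$$
Using the same pieces, define $\tilde\delta_u=c_{i(u)}+D\Phi_{i(u)}(p)\tilde h_u$, where $\tilde h_u$ is $h_u$ with $\tilde\delta$ in place of $\delta$. Each of the $m+1$ levels multiplies the largest error by at most $L$ and adds at most $L^{2m+1}g(\varepsilon)$. Hence
$$\|\phi(G^U)-z-\tilde\delta_\emptyset\|\le(m+1)L^{3m+1}g(\varepsilon). \tag{6}$$

**Counting.** Split $D\Phi_i(p)$ into $d\times d$ blocks $(M_{i,0},M_{i,1},N_i)$. Unrolling the recursion gives
$$\tilde\delta_\emptyset=\sum_{j=0}^m\ \sum_{u\in\{0,1\}^j}M_{i(\emptyset),u_1}M_{i(u_1),u_2}\cdots M_{i(u_1\cdots u_{j-1}),u_j}\,v_u, \tag{7}$$
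where $v_u=c_{i(u)}+\mathbb I\{u\in U\}N_{i(u)}(y-x)$.

All factors come from a list of $2P$ matrices and $2P$ vectors that does not depend on $U$. Regard their $\nu=2Pd(d+1)$ entries as indeterminates. Each coordinate of (7) is a sum, with repetitions, of fewer than $(2d)^{m+1}$ monomials of degree at most $m+1$. There are at most $(m+2)^\nu$ distinct monomials of such degrees. So, as $U$ varies, $\tilde\delta_\emptyset$ takes at most
$$(2d)^{(m+1)\,d\,(m+2)^\nu}$$
values.

Fix $m$, depending only on $d$ and $P$, so that this number is less than $2^{2^m}$. Two sets $U\ne V$ then give the same value. By (6), the tasks $X'=G^U$ and $Y'=G^V$ satisfy the lemma with $C=2(m+1)L^{3m+1}$. ∎

### A.3 Proof of Theorem 1(a)

For a permutation $\sigma$ of $\{0,\dots,r-1\}$, define a task $A^\sigma$ with nonfinal states $p_0,\dots,p_{r-1},q_0,\dots,q_{r-1}$ and initial state $p_0$. Its transitions are
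$$p_i\xrightarrow{0}p_{i+1},\qquad p_i\xrightarrow{1}q_{\sigma(i)},\qquad q_j\xrightarrow{0}q_{j-1},\qquad q_0\xrightarrow{1}\top$$
whenever the indices are in range. All remaining transitions lead to $\bot$.

For $i,j<r$, this task accepts $0^i10^j1$ if $j=\sigma(i)$ and rejects it otherwise. So the $r!$ tasks are pairwise opposed, and any two lie in a closed set of size at most $4r+2$. Since $\phi$ is bounded, the pigeonhole principle gives two of them at distance $\varepsilon_0=O((r!)^{-1/d})$.

Take $C,\tau$ from Lemma 2. Put $r=\lfloor n/8\rfloor$ and $J=\lfloor cn\rfloor$, where $c=\min\{1/(16d),1/(4\tau)\}$. For large $n$,
$$4r+2+J\tau\le n,\qquad C^J\varepsilon_0\le1/J!.$$
Applying Lemma 2 repeatedly gives opposed pairs in $D_n$ at distances $\varepsilon_0,\dots,\varepsilon_J$ with $\varepsilon_{j+1}\le Cg(\varepsilon_j)$. By (5), the numbers $t_j=C^{J-j}\varepsilon_j$ satisfy $t_{j+1}\le g(t_j)$. Therefore
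$$\varepsilon_J=t_J\le g^{\circ J}(t_0)\le e_\omega(J).\qquad∎$$

### A.4 Proof of Theorem 1(b)

**Digits.** A *string of length $j$* is a tuple $(c_0,\dots,c_{j-1})$ with $c_0\in\{-1,0,1\}$ and $c_i\in\{0,\dots,i\}$ for $i\ge1$. Independently for each $j\ge1$, let $H_j$ be a uniformly random function from $\Sigma$-tuples of such strings to $\{0,\dots,j\}$.

Give $\top$ the digits $1,0,0,\dots$ and $\bot$ the digits $-1,0,0,\dots$. For nonfinal $A$, put
$$c_0(A)=0,\qquad c_j(A)=H_j\big((c_{<j}(A_a))_{a\in\Sigma}\big),$$
where $c_{<j}=(c_0,\dots,c_{j-1})$.

We claim that almost surely, for all large $n$, distinct tasks in $D_n$ differ in a digit of index at most $J=(2k+3)n$. Fix two tasks in $D_n$ and a closed set $S$ of size at most $2n+2$ containing them. On $S$, let $\equiv_j$ denote agreement in the digits $0,\dots,j$.

Suppose $\equiv_{j-1}$ is not equality. Then it is not a bisimulation, since distinct tasks are not bisimilar. The tasks $\top$ and $\bot$ form singleton classes, so some nonfinal $A\equiv_{j-1}B$ have $A_a\not\equiv_{j-1}B_a$ for some $a$. Their next digits are values of $H_j$ at distinct inputs.

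Call round $j$ *wasted* if $\equiv_{j-1}$ is not equality and no class splits in that round. Given $H_1,\dots,H_{j-1}$, round $j$ is thus wasted with probability at most $1/(j+1)$. At most $2n$ rounds can split a class. So if $\equiv_J$ is not equality, at least $J-2n$ of the first $J$ rounds are wasted. This has probability at most
$$\frac{2^J}{(J-2n)!}\le\frac{2^{(2k+3)n}}{n^{(2k+1)n}}.$$
A union bound over at most $9^nn^{2kn}$ pairs gives $(9\cdot2^{2k+3}/n)^n$, which is summable. The Borel–Cantelli lemma proves the claim. Fix functions $H_j$ for which it holds.

**Scales.** For a constant $K\ge16$ chosen below, put
$$\lambda_0=1,\qquad\lambda_j=\frac{g(\lambda_{j-1})}{Kj^3},\qquad\phi(A)=\sum_{j\ge0}c_j(A)\lambda_j.$$
The $\lambda_j$ are positive and decreasing, and for $j\ge1$,
$$\sum_{i\ge j}i\lambda_i\le\sum_{i\ge j}\frac{\lambda_{i-1}}{Ki^2}\le\frac{\lambda_{j-1}}8. \tag{8}$$
So two digit sequences that first differ at index $i$ have sums at distance at least $7\lambda_i/8$. It follows that $\phi$ is correct and that $\Delta_\phi(n)\ge\lambda_J/2$ for large $n$.

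Put $t_j=\lambda_j/(2\prod_{j<i\le J}Ki^3)$. By (5), $t_j\ge g(t_{j-1})$. For large $J$, we have $1/t_0=2K^J(J!)^3\le(4J)!$. Hence
$$\Delta_\phi(n)\ge t_J\ge g^{\circ J}(1/(4J)!)\ge e_\omega(4J).$$

**The rule.** We use a standard sum of bump functions. For a string $c$ of length $j$, let $x(c)=\sum_{i<j}c_i\lambda_i$. By (8), these points are at least $7\lambda_{j-1}/8$ apart, and $\phi(A)$ is within $\lambda_{j-1}/8$ of $x(c_{<j}(A))$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Summing over $\Sigma$-tuples $\mathbf c$ of strings of length $j$, define
$$F_j(u)=\lambda_j\sum_{\mathbf c}H_j(\mathbf c)\prod_{a\in\Sigma}\psi\Big(\frac{u_a-x(\mathbf c_a)}{\lambda_{j-1}}\Big),\qquad F=\sum_{j\ge1}F_j.$$
The summands of $F_j$ have disjoint supports, and $F_j((\phi(A_a))_a)=c_j(A)\lambda_j$ for nonfinal $A$. Thus (2) holds.

For a constant $C_0$ depending only on $k$ and $\psi$, put
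$$a_j=C_0\,\frac{j\lambda_j}{\lambda_{j-1}}=\frac{C_0\,\omega(\lambda_{j-1})}{Kj^2}.$$
Then $\|DF_j\|\le a_j$, and $DF_j$ is $(a_j/\lambda_{j-1})$-Lipschitz. The series for $F$ and $DF$ converge uniformly. Taking $K\ge4C_0$ gives $\|DF\|\le1/2$.

Finally, $\omega(\lambda)\min(1,t/\lambda)\le\omega(t)$, by monotonicity if $t\ge\lambda$ and by concavity otherwise. With $t=\|u-v\|$,
$$\|DF(u)-DF(v)\|\le\sum_j2a_j\min(1,t/\lambda_{j-1})\le\omega(t).\qquad∎$$

### A.5 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Apply Theorem 1(a) with $\omega(t)=\min(t,1)$. For some $c'>0$ and all large $n$, it gives opposed $A,B\in D_n$ at distance $\varepsilon\le2^{-2^{c'n}}$. Let $u$ be accepted by $A$ and rejected by $B$, and let $v$ be rejected by $A$ and accepted by $B$.

Build an MDP whose initial state offers two actions. They enter disjoint one-way corridors labeled $u$ and $v$, each ending in an absorbing state. Task $A$ is satisfied exactly when the first corridor is chosen, and $B$ exactly when the second is. For a $\Lambda$-Lipschitz policy, the two success probabilities therefore sum to at most $1+\Lambda\varepsilon$. Taking $c=c'/2$ proves (a).

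For (b), apply Theorem 1(a) to (3) with $\omega=0$. ∎

**Proposition 1.** If $\xi$ is uniform on $[0,1]$ and $a\ne0$, then $\mathbb E|a\xi+b|^{-1/2}\le3|a|^{-1/2}$. For distinct $A,B\in D_n$, take $w$ from (1) and let $m=|w|$. The difference $\phi(A)-\phi(B)$ is affine in $\eta_m$, with slope
$$(2k)^{-m}\sum_{|v|=m}(r_A(v)-r_B(v))\prod_{t\le m}\xi_{t,v_t}.$$
Apply the inequality successively to $\eta_m,\xi_{m,w_m},\dots,\xi_{1,w_1}$, each time conditioning on all other variables. The last slope has absolute value at least $(2k)^{-m}$. So, for a constant $C$,
$$\mathbb E|\phi(A)-\phi(B)|^{-1/2}\le3^{m+1}(2k)^{m/2}\le C^n.$$
By Markov's inequality and a union bound, $\Delta_\phi(n)\le((2C)^n|D_n|^2)^{-2}$ has probability at most $2^{-n}$. The Borel–Cantelli lemma completes the proof. ∎

### A.6 Proofs of (4), Theorem 2, and Corollary 2

**Bound (4).** No nonzero noncommutative polynomial of degree less than $2d$ vanishes on all $d\times d$ matrices (Amitsur and Levitzki, 1950). So an identity of order $d$ has more than $2d$ layers.

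For the upper bound, we use the classical identity
$$\sum_\sigma\operatorname{sgn}(\sigma)\,M_0^{\sigma(0)}M_1M_0^{\sigma(1)}M_1\cdots M_0^{\sigma(d)}M_1=0,$$
where $\sigma$ ranges over permutations of $\{0,\dots,d\}$. The sum is an alternating multilinear function evaluated at $I,M_0,\dots,M_0^d$. It vanishes because these matrices are linearly dependent, by the Cayley–Hamilton theorem.

A program for the even and odd terms stores the set of exponents used, the length of the current run of zeros, and a parity bit. These data determine the layer, and the two start nodes differ only in the parity bit. With one dead node per layer, there are $O(d2^d)$ nodes. ∎

**Theorem 2(a).** Let $U,V\subseteq\{0,1\}^m$ come from an identity with $\kappa=\kappa(d)$ nodes, so that $m+1\le\kappa$. Use them in the construction of Appendix A.2. The tasks $G^U_u$ and $G^V_u$ depend only on the program node reached by $u$. So the construction adds at most $2\kappa+2\le3\kappa$ tasks.

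The map $\Phi$ now has a single piece, and $c_1=0$. Writing $D\Phi(p)=(M_0,M_1,N)$, equation (7) becomes
$$\tilde\delta_\emptyset=\Big(\sum_{u\in U}M_u\Big)N(y-x),$$
which is the same for $U$ and $V$. By the chain rule, $\|D\Phi\|\le L^2$, and $D\Phi$ is Lipschitz with constant $L^3+L^2\le L^4$. The derivation of (6) therefore applies with $L^4$ in place of $L$ and with $g(t)=t^2$. It gives
$$\|\phi(G^U)-\phi(G^V)\|\le2(m+1)L^{12m+4}\varepsilon^2\le C_1\varepsilon^2,\qquad C_1=L^{13\kappa}.$$

Choose $r=O(d\kappa\log L)$ with $r!>\lceil4C_1\rceil^d$. Two of the tasks $A^\sigma$ from Appendix A.3 are then at distance $\varepsilon_0\le1/(2C_1)$. Each application of the construction gives $C_1\varepsilon_{j+1}\le(C_1\varepsilon_j)^2$, so $\varepsilon_J\le2^{-2^J}$. All tasks used lie in closed sets of size at most $4r+2+3\kappa J$. This is at most $n$ when the constant in the statement is large enough. ∎

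**Theorem 2(b).** Take the rule $F(u)=\sum_aM_au_a$, with $\phi(\top)=v_+$ and $\phi(\bot)=v_-$. If all entries of these matrices and vectors have absolute value at most $1/(2kd)$, then $F$ is a $1/2$-contraction and the encoder is $2$-regular. It is given by
$$\phi(A)=\sum_{r_A(w)=1}M_wv_++\sum_{r_A(w)=-1}M_wv_-.$$

Let $A\ne B$ lie in $D_n$, and suppose $\phi(A)-\phi(B)$ is zero as a power series in the entries. By (1), for some $m\le2n-2$ and sign $\theta\in\{1,-1\}$, the sets
$$U=\{w\in\Sigma^m:r_A(w)=\theta\},\qquad V=\{w\in\Sigma^m:r_B(w)=\theta\}$$
differ. Comparing homogeneous parts gives $\sum_UM_w=\sum_VM_w$ for all $d\times d$ matrices. If $d\ge n$, this contradicts the degree bound used for (4).

Otherwise, encode the letters by distinct binary words of length $\lceil\log k\rceil$, and substitute the corresponding products of two matrices for the $M_a$. This gives an identity in two matrices. Its program stores the number of letters read, a state of one of the two DFAs, and the bits of the current letter. It moves to a dead node after an invalid code or an early verdict. It has at most
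$$(m+1)(4kn+\lceil\log k\rceil)\le10kn^2$$
nodes, contradicting $\kappa(d)>10kn^2$.

So some coordinate of $\phi(A)-\phi(B)$ is a nonzero power series. The vectors at the nonfinal states of $A$ solve a linear system with matrix $I-\mathbf M$ of order at most $nd$, where $\|\mathbf M\|\le1/2$. Its determinant $q_A$ satisfies $0<|q_A|\le(3/2)^{nd}$, with $q_A=1$ if $A$ is final. By Cramer's rule, multiplying the chosen coordinate by $q_Aq_B$ gives a nonzero integer polynomial $p_{A,B}$ of degree at most $E=2nd+1$ in the entries.

Let $R=2E|D_n|^2$, and draw the entries independently and uniformly from $\{1,\dots,R\}/(2kdR)$. A nonzero polynomial of degree at most $E$ vanishes with probability at most $E/R$ (Schwartz, 1980). So with probability at least $1/2$, no $p_{A,B}$ vanishes. Each then has absolute value at least $(2kdR)^{-E}$, and
$$b_\phi(n)\le E\log(2kdR)+2nd=O(n^2d\log(nd)).\qquad∎$$

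**Corollary 2.** For $d\le n$ and large $n$, the precision in Theorem 2(b) is at most $n^4$. This gives both upper bounds.

For the lower bounds, let $d=d^*(n)$ and $J=\lfloor4\log n\rfloor+1$. Since $2^J>n^4$, Theorem 2(a) forces
$$d\,\kappa(d)=\Omega(n/\log n).$$
As $d<\kappa(d)$, we get $\kappa(d)\ge n^{1/3}$ for large $n$. As $\kappa(d)=O(d2^d)$, we also get $d\ge\log n-O(\log\log n)$. The final equivalence follows from the two-sided bound in terms of $\kappa$ and the monotonicity of $\kappa$. ∎
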